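# Multicasting over Gaussian Broadcast Channels with Heterogeneous Blocklengths: Approximate Capacity for Nested Layers and for Two Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a broadcast service may differ both in signal-to-noise ratio (SNR) and in decoding deadline, and the resulting channel is in general not degraded. We study the $K$-user Gaussian broadcast channel with arbitrary gains and arbitrary fixed blocklength ratios, under a sum power constraint and vanishing error probability. Every user has a private message. The multicast traffic consists either of any number of nested layers or of two messages with arbitrary audiences. In both cases we determine the capacity region up to a power factor $\Gamma\le\min\{K,\,1+\ln(h_{\max}/h_{\min})\}$, where $h_{\max}/h_{\min}$ is the spread of the gains. The rate gap is at most $\frac12\log_2\Gamma$ bits per user for nested layers, and per message for two groups. The corresponding deterministic model is solved exactly by a linear program of polynomial size. For unrestricted message sets, we show that even the high-SNR slopes of the capacity region would determine the broadcast rate of every index coding problem.

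## I. Introduction

Wireless networks serve devices with very different latency budgets. Lin *et al.* [1] modeled this by a Gaussian broadcast channel (GBC) in which each user has its own blocklength. For two users they derived second-order achievable rates based on *early decoding*, in which the stronger user decodes a codeword before it has ended. They also pointed out that the technique applies to a common message. Further finite-blocklength bounds appear in [2], [3]. For equal blocklengths, Tan [4] characterized the second-order region along the curved part of the boundary.

When several messages are shared by many users, even the first-order region is not understood. It is known for private messages alone [5], [6] and for a single common message [7]. With both kinds of message it is known for two users [8]; see [9] for a three-user case. Langberg and Effros [10] gave an inner bound for general demands and deadlines.

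The basic multicast model has nested layers, as in scalable video. It is solved for two receivers [11] and is already difficult for three [12]. Priority encoding [13] handles many layers, but for receivers ordered by a single parameter. The work closest to ours is that of Saeedi Bidokhti, Prabhakaran and Diggavi [14] on noiseless combination networks. They determine the capacity for two layers when at most three receivers want only the base layer. Other cases with few receivers or few messages are solved in [15], [16].

Our starting point is that a user in the model of [1] is described by just two numbers, a deadline and a gain. It therefore observes a rectangle in the plane of time and signal level. Unions of such rectangles have a simple structure, which lets us turn the information quantities of any code into the design parameters of a linear code.

The paper contributes the following.

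- For any number of users and nested layers, together with private messages, we find the exact capacity region of the deterministic model. We find the Gaussian region to within $\frac12\log\Gamma$ bits per user (Theorem 1).
- We obtain the corresponding results, with the gap counted per message, for two multicast messages with arbitrary audiences together with private messages (Theorem 2).
- We reduce index coding to the same channel with an unrestricted message set (Theorem 3).

Section II contains the model and three lemmas, and Section III states the theorems. Section IV evaluates the gap and works through an example. Section V concludes, and the proofs follow in the appendices.

*Notation:* $\log$ is to base 2, $\mathsf C(x)=\frac12\log(1+x)$, and $x^+=\max\{x,0\}$. The indicator function is $\mathbb 1\{\cdot\}$.

## II. System Model and Preliminaries

### A. System Model

User $k\in\{1,\dots,K\}$ has gain $g_k>0$ and blocklength $n_k=\lfloor\theta_kn\rfloor$. The ratios $\theta_k\in(0,1]$ are fixed, and the largest is 1. The user observes

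$$Y_{k,s}=\sqrt{g_k}\,X_s+Z_{k,s},\qquad s=1,\dots,n_k,\tag{1}$$

where its noise is i.i.d. $\mathcal N(0,1)$. Every codeword satisfies $\|x^n\|^2\le nP$.

The transmitter holds a finite set $\Omega$ of independent messages. A message of rate $R$ consists of $\lfloor nR\rfloor$ uniform bits and is wanted by a nonempty set of users, its *audience*. A rate vector is achievable if the average probability that some user fails to recover a message it wants tends to zero. The capacity region $\mathcal C(P)$ is the closure of the set of achievable vectors.

Each user $k$ has a private message of rate $S_k\ge0$. We consider two kinds of multicast traffic.

- **Nested layers.** The messages $W_1,\dots,W_L$ have rates $R_1,\dots,R_L$. User $k$ wants $W_1,\dots,W_{\ell_k}$, where $0\le\ell_k\le L$.
- **Two groups.** The messages $W_1,W_2$ have rates $R_1,R_2$ and arbitrary audiences $\mathcal A_1,\mathcal A_2$.

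A device with several deadlines is represented by several users with the same gain. For instance, it may need an urgent private message first, the base layer next, and the other layers later.

### B. Preliminaries

Let $t_1<\dots<t_{\mathsf I}=1$ be the distinct blocklength ratios and $h_1<\dots<h_{\mathsf J}$ the distinct gains. Put $t_0=h_0=0$ and $\tau_i=t_i-t_{i-1}$. *Segment* $i$ consists of the times $\lfloor t_{i-1}n\rfloor<s\le\lfloor t_in\rfloor$.

The elements $p=(i,j)$ of the grid $\mathcal G=\{1,\dots,\mathsf I\}\times\{1,\dots,\mathsf J\}$ are called *cells* and are ordered coordinatewise. User $k$ is located at the cell $p_k=(i,j)$ with $(\theta_k,g_k)=(t_i,h_j)$. The *rectangle* of $p$ is $[p]=\{q:q\le p\}$. A *staircase* is a union of rectangles, possibly empty. The letter $D$ always denotes a staircase.

An *array* is a function $\mu:\mathcal G\to\mathbb R$. We write $\mu(E)=\sum_{p\in E}\mu(p)$ and $\mu[p]=\mu([p])$. Any prescribed rectangle sums $\mu[p]$ determine exactly one array. The private rates are collected in the array $\sigma(p)=\sum_{k:\,p_k=p}S_k$.

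**Definition 1.** In the *cell network* with array $c\ge0$, cell $p$ carries $\lfloor nc(p)\rfloor$ bits without noise to every user $k$ with $p_k\ge p$.

This is a combination network [14]. It includes the deterministic model of [17] with heterogeneous blocklengths.

A power allocation $\mathbf P=(P_1,\dots,P_{\mathsf I})\ge0$ is *admissible for* $P$ if $\sum_i\tau_iP_i\le P$. It defines the array

$$c_{\mathbf P}(i,j)=\tau_i\big(\mathsf C(h_jP_i)-\mathsf C(h_{j-1}P_i)\big).\tag{2}$$

If $D$ has height $j(i)$ in segment $i$, then

$$c_{\mathbf P}(D)=\sum_i\tau_i\,\mathsf C(h_{j(i)}P_i).\tag{3}$$

Finally, set

$$\Gamma=\sum_{j=1}^{\mathsf J}\Big(1-\frac{h_{j-1}}{h_j}\Big),\qquad\Delta=\tfrac12\log\Gamma.\tag{4}$$

Since $1-x\le\ln(1/x)$, we have $1\le\Gamma\le\min\{\mathsf J,\,1+\ln(h_{\mathsf J}/h_1)\}$.

The next three lemmas are proved in Appendix I. The first two hold for every message set.

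**Lemma 1.** If $\mathbf P$ is admissible for $P/\Gamma$, then $\mathcal C(P)$ contains the capacity region of the cell network with array $c_{\mathbf P}$.

For $T\subseteq\Omega$, let $R(T)$ be the total rate of $T$. We say that $T$ is *wanted in* $D$ if each of its messages is wanted by some user located in $D$.

**Lemma 2.** Suppose that a rate vector is achievable on the cell network with array $c$. Then there are numbers $f(D|T)$, with $f(\emptyset|T)=0$, that have the following properties.

- **(F1)** For $D\subseteq D'$, the increment $f(D'|T)-f(D|T)$ lies between $0$ and $c(D'\setminus D)$, and it is nonincreasing in $T$.
- **(F2)** $f(D|T)+f(D'|T)\ge f(D\cup D'|T)+f(D\cap D'|T)$.
- **(F3)** $f(D|T)+f(D|T')\ge f(D|T\cup T')+f(D|T\cap T')$.
- **(F4)** For $T\subseteq T'$, we have $f(D|T)-f(D|T')\le R(T'\setminus T)$, with equality if $T'\setminus T$ is wanted in $D$.

If a rate vector is achievable on the GBC, the same holds with $c=c_{\mathbf P}$ for some $\mathbf P$ admissible for $P$.

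The third lemma is where the two-dimensional geometry enters.

**Lemma 3.**

(a) Let $\mu$ be a real array such that $\mu[p]$ is nonnegative and nondecreasing in $p$. Then $\mu(D)\ge\mu[p]$ for every $p\in D$.

(b) Let $f$ be submodular on staircases, as in (F2), with $f(\emptyset)=0$. Assume $f(D')\le f(D)+c(D'\setminus D)$ whenever $D\subseteq D'$. Define the array $\kappa$ by $\kappa[p]=c[p]-f([p])$. Then $\kappa\ge0$, and $\kappa(D)\le c(D)-f(D)$ for every $D$.

## III. Main Results

### A. Nested Layers with Private Messages

Let $\mathcal R_{\rm lay}(c)$ be the set of nonnegative rate vectors for which there are arrays $\kappa_1,\dots,\kappa_L\ge0$ such that, with $\kappa_0=0$,

$$\kappa_\ell[p]-\kappa_{\ell-1}[p]\ \text{ is nonnegative and nondecreasing in }p,\quad1\le\ell\le L,\tag{5}$$

$$R_\ell\le\kappa_\ell[p_k]-\kappa_{\ell-1}[p_k]\quad\text{for all }k\text{ and }1\le\ell\le\ell_k,\tag{6}$$

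$$\kappa_L(D)+\sigma(D)\le c(D)\quad\text{for all }D.\tag{7}$$

Define

$$\overline{\mathcal R}_{\rm lay}(P)=\bigcup_{\mathbf P\text{ admissible for }P}\mathcal R_{\rm lay}(c_{\mathbf P}).\tag{8}$$

**Theorem 1.** For nested layers with private messages, the following hold for all $K$, $L$, gains and blocklength ratios.

(a) The capacity region of the cell network is $\mathcal R_{\rm lay}(c)$. Zero-error linear codes approach every point of it.

(b) The capacity region of the GBC satisfies

$$\overline{\mathcal R}_{\rm lay}(P/\Gamma)\subseteq\mathcal C(P)\subseteq\overline{\mathcal R}_{\rm lay}(P).\tag{9}$$

(c) Every point of $\overline{\mathcal R}_{\rm lay}(P)$ can be lowered coordinatewise to a point of $\mathcal C(P)$ so that each user's total rate $R_1+\dots+R_{\ell_k}+S_k$ decreases by at most $\Delta$.

The proof is in Appendix II. In the code, $\kappa_\ell(p)$ counts coded symbols of the first $\ell$ layers that are made available at cell $p$. The codeword for the first $\ell-1$ layers is a syndrome of the codeword for the first $\ell$ layers. Each syndrome symbol involves only symbols in its own rectangle. A user can therefore cancel a layer that it cannot decode and whose transmission ends after its deadline.

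The code uses generic matrices with prescribed zeros, as do [14], [18]. The pre-encoding and block Markov schemes of [14] also create dependent symbols to limit interference. A further precedent is the fact that the ranks of the intervals of any matroid are realized by a matrix, known from the theory of positroids [19]. The new ingredient is Lemma 3, which matches the code to a converse for all $K$ and $L$.

**Remark 1.** Staircases correspond to monotone lattice paths, so minimizing an array over staircases is a shortest-path problem. Using path potentials, (7) can be replaced by $O(\mathsf{IJ})$ linear inequalities in additional variables. Thus $\mathcal R_{\rm lay}(c)$ is described by a linear program of polynomial size. By (3), the constraints remain convex when $\mathbf P$ is also a variable.

**Remark 2.** The factor $\Gamma$ in (9) cannot be improved in general. Take equal blocklengths and one user per gain. The private rates $S_j=\mathsf C(h_jP)-\mathsf C(h_{j-1}P)$ lie in the outer bound. By the capacity theorem for the degraded GBC [20], they require power exactly $\Gamma P$.

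### B. Two Groups with Private Messages

Let $\mathcal R_{\rm two}(c)$ be the set of nonnegative rate vectors for which there are arrays $\kappa_1,\kappa_2,\kappa\ge0$ such that, for all $D$,

$$R_a\le\kappa(D)-\kappa_{3-a}(D)+\kappa_a([p_k]\setminus D),\qquad a\in\{1,2\},\ k\in\mathcal A_a,\tag{10}$$

$$\kappa(D)+\sigma(D)\le c(D).\tag{11}$$

Define $\overline{\mathcal R}_{\rm two}(P)$ as in (8). Remark 1 applies to this region as well.

**Theorem 2.** For two groups with private messages, parts (a) and (b) of Theorem 1 hold with $\mathcal R_{\rm two}$ in place of $\mathcal R_{\rm lay}$. Moreover, replacing each coordinate $r$ of a point of $\overline{\mathcal R}_{\rm two}(P)$ by $(r-\Delta)^+$ gives a point of $\mathcal C(P)$.

The proof is in Appendix III.

**Remark 3.** Suppose instead that all gains equal $h$, but each user listens during its own time window. Cut time at all window endpoints into $\mathsf I$ segments. Assign segment $s$ to cell $(s,\mathsf I+1-s)$, with capacity $\tau_s\mathsf C(hP_s)$, and give the other cells capacity zero. Every window is then a rectangle. Lemma 2 holds by the same proof, and point-to-point codes realize the cells without loss. For both kinds of traffic, the union of the cell-network regions over admissible $\mathbf P$ is therefore the exact Gaussian capacity region.

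### C. Unrestricted Message Sets

An index coding instance [21] has messages $M_1,\dots,M_m$. Receiver $a$ wants $M_a$ and knows $M_{\mathcal K_a}$, where $a\notin\mathcal K_a$. The *broadcast rate* $\beta$ is the infimum of the numbers $b$ such that $\lfloor br\rfloor$ broadcast bits serve $r$-bit messages with average error tending to zero as $r\to\infty$. General network coding reduces to index coding at the level of codes [22].

**Theorem 3.** Fix an index coding instance and a number $b>0$, and let $N=3m+4$. Consider the GBC with $P=1$ that has one user with ratio $i/N$ and gain $\rho^j$ for each pair $i,j\ge1$ with $i+j\le N+1$. There is an explicit message set, with $m+2$ multicast messages and one private message per user, and an explicit vector $\mathbf d$, such that the following are equivalent:

1. There are achievable rate vectors $\mathbf R(\rho)$ with $\mathbf R(\rho)/\log\rho\to\mathbf d$ as $\rho\to\infty$.
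2. $\beta\le b$.

The proof is in Appendix IV. Consequently, an approximation of $\mathcal C(P)$ for all message sets, with a gap depending only on the numbers of users and messages, would determine every broadcast rate exactly.

## IV. Numerical Results

### A. Size of the Gap

The table evaluates the bound $\Gamma\le1+\ln(h_{\mathsf J}/h_1)$, rounded upward. The entries hold for any number of users, layers and deadlines.

| Spread of the gains | 10 dB | 20 dB | 30 dB | 60 dB |
|---|---|---|---|---|
| Power gap $\Gamma$ (dB) | 5.2 | 7.5 | 9.0 | 11.8 |
| Rate gap $\Delta$ (bits per channel use) | 0.87 | 1.25 | 1.50 | 1.95 |

With only two distinct gains, $\Delta<\frac12$ whatever their spread.

### B. Benefit of Coding across Layers

Consider a $7\times7$ cell network with unit capacities. Users at $(1,7)$, $(7,1)$ and $(3,3)$ want $W_1$. Users at $(2,7)$ and $(7,2)$ want $W_1$ and $W_2$. There are no private messages, and $R_1=7$.

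The first two users force all cells with $i=1$ or $j=1$ to be devoted to $W_1$. By Lemma 2, $R_2\le6$.

The rate $R_2=6$ is achievable over $\mathbb F_{16}$. Write $W_2=(b_2,\dots,b_7)$ and put $b_j$ in cells $(2,j)$ and $(j,2)$. Encode $W_1$ with a $(15,7)$ Reed–Solomon code. Place 13 of its symbols in the cells with $i=1$ or $j=1$, place one in $(3,3)$, and add the last to the content of $(3,2)$.

The user at $(3,3)$ reads six code symbols directly and obtains a seventh as the difference of cells $(3,2)$ and $(2,3)$. All other users read seven code symbols directly. Those that want $W_2$ then subtract $W_1$.

Suppose instead that each cell is divided between separately coded layers, and let $x_{ij}$ be the share of $W_2$. The user at $(3,3)$ needs $x_{22}+x_{23}+x_{32}\le2$. Hence $2R_2\le8+2x_{22}+x_{23}+x_{32}\le11$, so $R_2\le5.5$.

## V. Conclusion

For the GBC with heterogeneous blocklengths, we characterized the capacity region up to the power factor $\Gamma$ for nested layers and for two multicast groups, in each case with private messages. The deterministic model was solved exactly, and unrestricted message sets were shown to contain index coding. We have not determined the exact Gaussian region for unequal gains or its second-order terms. Since the reduction in Theorem 3 uses a growing number of messages, it also leaves open the case of three groups.

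## Appendix I: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Fix a segment $i$. For $0\le j\le\mathsf J$, put

$$a_j=1+h_jP_i,\qquad\pi_j=\frac{P_i}{a_j}\sum_{r>j}\Big(1-\frac{h_{r-1}}{h_r}\Big).$$

Then $\Gamma P_i=\pi_0\ge\pi_1\ge\dots\ge\pi_{\mathsf J}=0$. Also $a_{j-1}\pi_{j-1}-a_j\pi_j=(a_j-a_{j-1})/h_j$, which rearranges to

$$\frac{1+h_j\pi_{j-1}}{1+h_j\pi_j}=\frac{a_j}{a_{j-1}}.$$

Use superposition coding with successive cancellation [20] within the segment, giving power $\pi_{j-1}-\pi_j$ to level $j$. Level $j$ supports every rate below $\frac12\log(a_j/a_{j-1})$ and is decoded by all listening users with gain at least $h_j$. The total power is $\Gamma\sum_i\tau_iP_i\le P$.

This realizes the cells of $c_{\mathbf P}$ with arbitrarily small loss. Their contents need not be independent and uniform. To make them so, add independent uniform masks known to everyone, and then fix the masks that minimize the error probability. ∎

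### B. Proof of Lemma 2

In the cell network, let $Y_p$ be the content of cell $p$. In the GBC, let $X^{(i)}$ be the input in segment $i$, let $m_i$ be its length, and put $P_i=\mathbb E\|X^{(i)}\|^2/m_i$. Let $Y_{(i,j)}$ be $X^{(i)}$ plus white Gaussian noise of variance $1/h_j$. We generate $Y_{(i,j-1)}$ by adding independent noise to $Y_{(i,j)}$, independently across segments, and take $Y_{(i,0)}=0$.

Write $Y_D=(Y_p)_{p\in D}$. The decoder of user $k$ can be run on $Y_{[p_k]}$ with unchanged error probability. Pass to a subsequence along which the $P_i$ converge and the finitely many limits

$$f(D|T)=\lim\tfrac1nI(\Omega;Y_D\mid T)\tag{12}$$

exist. The limiting allocation is admissible for $P$.

*(F1).* The increment is the limit of $\frac1nI(\Omega;Y_{D'}|Y_D,T)$. This is nonnegative and, by the chain rule, nonincreasing in $T$.

For the upper bound it suffices to treat $D'=D\cup\{p\}$ with $p=(i,j)\notin D$. The bound is immediate in the cell network. In the GBC, put $p^-=(i,j-1)$. Given $(X^{(i)},Y_{p^-})$, the variable $Y_p$ is independent of $(\Omega,Y_D)$. Hence

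$$I(\Omega;Y_p|Y_D,T)\le I(X^{(i)};Y_p|Y_{p^-})=h(Y_p|Y_{p^-})-h(Y_p|Y_{p^-},X^{(i)}).$$

The last term does not depend on the input law. For every scalar $\alpha$,

$$h(Y_p|Y_{p^-})\le\frac{m_i}{2}\log\Big(\frac{2\pi e}{m_i}\,\mathbb E\|Y_p-\alpha Y_{p^-}\|^2\Big).$$

The right side depends on the input only through $P_i$. For the best $\alpha$, equality holds with an i.i.d. Gaussian input. The mutual information is therefore at most $m_i(\mathsf C(h_jP_i)-\mathsf C(h_{j-1}P_i))$.

*(F2).* The sets $D\setminus D'$ and $D'\setminus D$ lie in different segments. So $Y_D$ and $Y_{D'}$ are independent given $(\Omega,Y_{D\cap D'})$, and

$$I(\Omega;Y_{D'}|Y_D,T)\le I(\Omega,Y_D;Y_{D'}|Y_{D\cap D'},T)=I(\Omega;Y_{D'}|Y_{D\cap D'},T).$$

*(F3) and (F4).* For $T\subseteq T'$, the difference $f(D|T)-f(D|T')$ is the limit of $\frac1nI(T'\setminus T;Y_D|T)$. Since the messages are independent, conditioning on further messages can only increase it. This is (F3). The entropy bound and Fano's inequality give (F4). ∎

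### C. Proof of Lemma 3

List the maximal cells $p^1,\dots,p^r$ of a nonempty $D$ by increasing first coordinate. Their second coordinates then decrease. Let $q^a$ be the coordinatewise minimum of $p^a$ and $p^{a+1}$. Then

$$([p^1]\cup\dots\cup[p^a])\cap[p^{a+1}]=[q^a].$$

By induction, every array $\mu$ and every submodular $f$ satisfy

$$\mu(D)=\sum_{a=1}^r\mu[p^a]-\sum_{a=1}^{r-1}\mu[q^a],\qquad f(D)\le\sum_{a=1}^rf([p^a])-\sum_{a=1}^{r-1}f([q^a]).\tag{13}$$

For (a), choose $e$ with $p\le p^e$. Then

$$\mu(D)=\mu[p^e]+\sum_{a<e}\big(\mu[p^a]-\mu[q^a]\big)+\sum_{a>e}\big(\mu[p^a]-\mu[q^{a-1}]\big)\ge\mu[p].$$

For (b), apply (13) with $\mu=c-\kappa$ to get $f(D)\le c(D)-\kappa(D)$. Taking $D=[p]\setminus\{p\}$ then gives

$$\kappa(p)=\kappa[p]-\kappa(D)\ge c(p)-f([p])+f(D)\ge0.\qquad∎$$

## Appendix II: Proof of Theorem 1

### A. Converse

Take $f$ from Lemma 2 and write $f_\ell=f(\cdot\,|W_1,\dots,W_\ell)$. For $\ell\ge1$ define $\kappa_\ell[p]=c[p]-f_\ell([p])$. By Lemma 3(b), $\kappa_\ell\ge0$.

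For $\ell\ge2$,

$$\kappa_\ell[p]-\kappa_{\ell-1}[p]=f_{\ell-1}([p])-f_\ell([p]).$$

By (F1) this is nonnegative and nondecreasing in $p$. By (F4) it equals $R_\ell$ at $p_k$ when $\ell\le\ell_k$.

For $\ell=1$, condition (5) follows from $\kappa_1\ge0$. Condition (6) follows from $\kappa_1[p_k]\ge f_0([p_k])-f_1([p_k])=R_1$.

Finally, (F4) and Lemma 3(b) give $\sigma(D)\le f_L(D)\le c(D)-\kappa_L(D)$, which is (7).

All variables in (5)–(8) are bounded, so the regions are closed. This proves the converse in (a) and the right inclusion in (b).

### B. Tools for Achievability

*Integer parameters.* The tuples of capacities, arrays and rates that satisfy (5)–(7) form a rational polyhedral cone. This remains true if the capacities that vanish are required to stay zero. Rational points are dense in such a cone. So for each $\epsilon>0$ there is a rational solution arbitrarily close to $1-\epsilon$ times the given one, with capacities at most $c$.

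Multiply this solution by a common denominator $\nu$, and use symbols from $\mathbb F=\mathbb F_{2^w}$ with $w=\lfloor n/\nu\rfloor$. It now suffices to construct a code for integer parameters, counted in symbols, for all large $w$.

*Local matrices.* A *placed set* $E$ is a finite set in which each element is assigned a cell. Its array $\mu_E$ counts the elements at each cell. A matrix with placed rows $B$ and placed columns $E$ is *local* if entry $(b,e)$ is zero unless the cell of $e$ lies in the rectangle of the cell of $b$. If $\mathbf H$ is local, the entries of $\mathbf Hu$ placed in $[p]$ depend only on the entries of $u$ placed in $[p]$.

Join $b$ to $e$ whenever that entry is allowed. The neighbors of a set of rows are the columns in the smallest staircase containing those rows. By the König–Hall theorem [23], a maximum matching has size

$$\min_D\{\mu_E(D)+\mu_B(\mathcal G\setminus D)\}.\tag{14}$$

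The minor on the matched rows and columns is a nonzero polynomial in the allowed entries. A uniformly random local matrix therefore has rank at least (14) with probability tending to one as $w\to\infty$.

We also use the following. Suppose that $\mathbf G$ maps a subspace onto a space of dimension at least $r$, and draw the $r$ columns of $\mathbf N$ uniformly from that subspace. Then $\mathbf{GN}$ has rank $r$ with probability tending to one. Only finitely many events of these two kinds are needed, so for large $w$ they can be made to hold together.

### C. Achievability

Let $E_\ell$ be a placed set with array $\kappa_\ell$. Draw a random local matrix $\mathbf H_\ell$ with rows $E_{\ell-1}$ and columns $E_\ell$. For each $k$ with $\ell_k\ge\ell$, draw a random local matrix $\mathbf G_{\ell k}$ with columns $E_\ell$ and with $R_\ell$ rows placed at $p_k$.

By (5), (6) and Lemma 3(a), each such $k$ satisfies

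$$\kappa_\ell(D)\ge\kappa_{\ell-1}(D)+R_\ell\,\mathbb 1\{p_k\in D\}\quad\text{for all }D.$$

By (14), the matrix obtained by stacking $\mathbf H_\ell$ and $\mathbf G_{\ell k}$ has full row rank. At least one such $k$ exists. Hence $\mathbf H_\ell$ has a right inverse $\mathbf A_\ell$, and each $\mathbf G_{\ell k}$ maps $\ker\mathbf H_\ell$ onto $\mathbb F^{R_\ell}$. Choose $\mathbf N_\ell$, with $R_\ell$ columns in $\ker\mathbf H_\ell$, so that every $\mathbf G_{\ell k}\mathbf N_\ell$ is invertible.

*Encoding.* Regard $W_\ell$ as a vector in $\mathbb F^{R_\ell}$. Starting from the empty vector $u_0$, set

$$u_\ell=\mathbf A_\ell u_{\ell-1}+\mathbf N_\ell W_\ell,\qquad\text{so that}\qquad\mathbf H_\ell u_\ell=u_{\ell-1}.\tag{15}$$

Place the $S_k$ private symbols of user $k$ at $p_k$, and regard cell $p$ as having $c(p)$ slots. By (7) and (14), the private symbols and the entries of $u_L$ can be matched to distinct slots, each in a cell at or below its own. Send them in those slots.

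*Decoding.* User $k$ receives its private symbols and all entries of $u_L$ placed in $[p_k]$. By (15) and locality, it computes the entries of $u_{L-1},\dots,u_1$ placed in $[p_k]$.

It then proceeds upward. Suppose that $\ell\le\ell_k$ and that it knows all of $u_{\ell-1}$. It computes

$$\mathbf G_{\ell k}u_\ell-\mathbf G_{\ell k}\mathbf A_\ell u_{\ell-1}=\mathbf G_{\ell k}\mathbf N_\ell W_\ell,$$

which gives $W_\ell$ and hence all of $u_\ell$. This proves (a). Lemma 1 then gives the left inclusion in (b).

### D. The Gap per User

Let $(R,S,\kappa_1,\dots,\kappa_L)$ satisfy (5)–(7) for $c_{\mathbf P}$. By (3), $c_{\mathbf P}(D)\le c_{\mathbf P/\Gamma}(D)+\Delta$ for all $D$. Put $\phi(x)=(x-\Delta)^+$ and $\Sigma_\ell=R_1+\dots+R_\ell$. Define

$$\kappa'_\ell[p]=\phi(\kappa_\ell[p]),\qquad R'_\ell=\phi(\Sigma_\ell)-\phi(\Sigma_{\ell-1}),\qquad S'_k=\phi(\Sigma_{\ell_k}+S_k)-\phi(\Sigma_{\ell_k}).$$

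No rate increases, and the new total rate of user $k$ is $\phi(\Sigma_{\ell_k}+S_k)$. It remains to show that the primed quantities are feasible for $c_{\mathbf P/\Gamma}$.

*Nonnegativity.* Let $x,y,y',z$ be the rectangle sums of $\kappa_\ell$ at $(i-1,j-1)$, $(i,j-1)$, $(i-1,j)$ and $(i,j)$, taken as zero outside the grid. Then $x\le y$, $x\le y'$ and $z\ge y+y'-x$. Since $\phi$ is convex and nondecreasing,

$$\kappa'_\ell(i,j)=\phi(z)-\phi(y)-\phi(y')+\phi(x)\ge0.$$

*Conditions (5) and (6).* For $0\le x\le y$ we have $\phi(y)-\phi(x)=\min\{y-x,\phi(y)\}$. So $\kappa'_\ell[p]-\kappa'_{\ell-1}[p]$ is the minimum of two nonnegative nondecreasing functions of $p$. If $\ell\le\ell_k$, then $\kappa_\ell[p_k]\ge\Sigma_\ell$. The minimum at $p_k$ is therefore at least $\min\{R_\ell,\phi(\Sigma_\ell)\}=R'_\ell$.

*Condition (7).* We show that $\kappa'_L(D)+\sigma'(D)$ is either zero or at least $\Delta$ below its old value. Lemma 3(a), applied to $\kappa_L-\kappa'_L$, gives

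$$\kappa_L(D)-\kappa'_L(D)\ge\min\{\kappa_L[p],\Delta\}\quad\text{for all }p\in D.\tag{16}$$

If $\kappa'_L(D)>0$, some $p\in D$ has $\kappa_L[p]>\Delta$, and (16) suffices. If $\sigma'(D)>0$, some user $k$ in $D$ has $S'_k>0$, so $S_k-S'_k=(\Delta-\Sigma_{\ell_k})^+$. At $p=p_k$, (16) contributes at least a further $\min\{\Sigma_{\ell_k},\Delta\}$. These two decreases add up to $\Delta$.

Part (c) now follows from (b). ∎

## Appendix III: Proof of Theorem 2

### A. Achievability

We use zero forcing, the linear form of Marton coding [20]. Assume integer parameters as in Appendix II-B. Let $E$, $B_1$ and $B_2$ be placed sets with arrays $\kappa$, $\kappa_1$ and $\kappa_2$. Draw random local matrices $\mathbf H_a$ with rows $B_a$ and columns $E$. For $k\in\mathcal A_a$, let $\mathbf H_{a,k}$ consist of the rows of $\mathbf H_a$ placed in $[p_k]$.

By (14) and (10), stacking $\mathbf H_{3-a}$ and $\mathbf H_{a,k}$ gives a matrix of rank at least $|B_{3-a}|+R_a$. Hence $\mathbf H_{a,k}$ has rank at least $R_a$ on $\ker\mathbf H_{3-a}$. Choose $\mathbf N_a$, with $R_a$ columns in this kernel, so that every $\mathbf H_{a,k}\mathbf N_a$ has rank $R_a$.

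Put $u=\mathbf N_1W_1+\mathbf N_2W_2$. By (11), the entries of $u$ and the private symbols can be assigned to slots as before. User $k\in\mathcal A_a$ computes $\mathbf H_{a,k}u=\mathbf H_{a,k}\mathbf N_aW_a$ and recovers $W_a$.

### B. Converse

Let $f_0,f_1,f_2,f_{12}$ denote $f(\cdot\,|T)$ for $T=\emptyset,\{W_1\},\{W_2\},\{W_1,W_2\}$.

*Step 1: reserving capacity for the private messages.* This step is a version of Rado's theorem [23]. By (F4), $\sigma(D)\le f_{12}(D)$. Among the arrays $s\ge0$ with

$$\sigma(D)\le s(D)\le f_{12}(D)\quad\text{for all }D,$$

choose one that maximizes $\sum_Ds(D)$. We claim that $s\le c$.

Call $D$ *tight* if $s(D)=f_{12}(D)$. The empty set is tight, and by (F2) so is any union of tight staircases. Suppose that $s(p)>c(p)$, and let $D^*$ be the union of the tight staircases that omit $p$.

If $D^*$ contained every $q<p$, then (F1) would give $s(p)\le f_{12}(D^*\cup\{p\})-f_{12}(D^*)\le c(p)$. So some $q<p$ lies outside $D^*$. Moving a small mass from $p$ to $q$ changes $s(D)$ only on staircases that contain $q$ but not $p$. None of these is tight, so the move is feasible. It increases the objective, which is a contradiction.

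Thus $\kappa=c-s$ is nonnegative and satisfies (11).

*Step 2: removing the reserved capacity.* For $a\in\{0,1,2\}$, put

$$\psi_a(D)=\min_{D'\supseteq D}\{f_a(D')-s(D')\}.$$

Each $\psi_a$ is nondecreasing, and $\psi_a(\emptyset)=0$ because $f_a\ge f_{12}\ge s$. Taking the union and intersection of minimizers shows that $\psi_a$ is submodular. For $D\subseteq\tilde D$, taking the union of $\tilde D$ with a minimizer for $D$ gives

$$\psi_a(\tilde D)\le\psi_a(D)+\kappa(\tilde D\setminus D).\tag{17}$$

By (F4), $\psi_0([p_k])=\psi_a([p_k])+R_a$ for $a\in\{1,2\}$ and $k\in\mathcal A_a$.

We also have

$$\psi_0(D)\le\psi_1(D)+\psi_2(D).\tag{18}$$

To see this, let $D_1,D_2$ be minimizers for $\psi_1(D),\psi_2(D)$, and put $D_0=D_1\cap D_2$. By (F1), for $a=1,2$,

$$f_a(D_a)\ge f_a(D_0)+f_{12}(D_a)-f_{12}(D_0).$$

Adding these and using (F2) and (F3) gives

$$f_1(D_1)+f_2(D_2)\ge f_0(D_0)+f_{12}(D_1\cup D_2)\ge f_0(D_0)+s(D_1\cup D_2).$$

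Subtracting $s(D_1)+s(D_2)=s(D_0)+s(D_1\cup D_2)$ proves (18).

*Step 3: the arrays.* For $a=1,2$ define $\kappa_a[p]=\kappa[p]-\psi_a([p])$. Lemma 3(b) gives $\kappa_a\ge0$ and $\psi_a(D)\le\kappa(D)-\kappa_a(D)$.

Fix $k\in\mathcal A_1$ and a staircase $D$. By (17), (18) and the monotonicity of $\psi_2$,

$$\begin{aligned}R_1&=\psi_0([p_k])-\psi_1([p_k])\\&\le\psi_2(D)+\psi_1(D\cap[p_k])+\kappa([p_k]\setminus D)-\psi_1([p_k])\\&\le\kappa(D)-\kappa_2(D)+\kappa_1([p_k]\setminus D).\end{aligned}$$

The bound for $R_2$ is symmetric. This proves (10). The variables are again bounded, so the regions are closed. With Lemmas 1 and 2, parts (a) and (b) follow.

### C. The Gap per Message

We have $c_{\mathbf P/\Gamma}\le c_{\mathbf P}$ in every cell, and the total difference is at most $\Delta$. Take a code for the array $c_{\mathbf P}$ and omit the at most $n\Delta+O(1)$ bits that do not fit into $c_{\mathbf P/\Gamma}$. By trying all values of these bits, a user obtains a list of at most $2^{n\Delta+O(1)}$ candidates for each message it wants.

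Restrict each message of rate $r$ to $2^{\lfloor n(r-\Delta-\epsilon)^+\rfloor}$ values, drawn independently and uniformly. The probability that a draw other than the transmitted one falls in the list is at most $2^{-n\epsilon+O(1)}$. Letting $\epsilon\to0$ and applying Lemma 1 completes the proof. ∎

## Appendix IV: Proof of Theorem 3

### A. Construction

Label each cell $(i,j)$ with $i+j\le N+1$ by the integer interval $\langle i,N+1-j\rangle$. The user at $\langle s,s\rangle$ is called *terminal* $s$. Its rectangle $Q_s$ consists of the cells whose interval contains $s$. Put $Q_*=Q_2\cap Q_{N-1}$. Then $Q_*\subseteq Q_s$ for $2\le s\le N-1$.

Let $\Theta=m+b$, and measure rates in units of $\lambda=(\log\rho)/(2N\Theta)$. The multicast messages are $M=(M_1,\dots,M_m)$, each of size 1, and two one-time pads $V,V'$, each of size $b$. The demands are as follows, where $1\le a\le m$.

| Terminal | Multicast messages wanted |
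|---|---|
| $1$ | $M,V'$ |
| $N$ | $M,V$ |
| $2$ and $N-1$ | $M,V,V'$ |
| $3a$ | $M_{\mathcal K_a},V'$ |
| $3a+1$ | $M_a$ |
| $3a+2$ | $V$ |

The next table assigns a load $\gamma(p)$ to certain cells. All other cells have load zero. The last column is used only for achievability, and $B(M)$ denotes an index codeword.

| Cell | Load | Content |
|---|---|---|
| $\langle1,2\rangle$ | $m+b$ | $M,V'$ |
| $\langle N-1,N\rangle$ | $m+b$ | $M,V$ |
| $\langle2,N-1\rangle$ | $b$ | $B(M)\oplus V\oplus V'$ |
| $\langle3a,3a+1\rangle$ | $\lvert\mathcal K_a\rvert+b$ | $M_{\mathcal K_a},V'$ |
| $\langle3a+1,3a+2\rangle$ | $b$ | $V$ |

The user at cell $p$ has a private message $F_p$ of size $\Theta-\gamma(p)$. Write $F_D=(F_p)_{p\in D}$. The vector $\mathbf d$ lists all message sizes divided by $2N\Theta$.

### B. Statement 2 Implies Statement 1

Consider the cell network with $c\equiv\Theta$. Shorten the messages $M_a$ by an arbitrarily small fraction, so that an index code of length $b$ with vanishing error exists. In each cell send $F_p$ together with the content in the table.

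Terminal $3a+1$ obtains $V$, $V'$ and $M_{\mathcal K_a}$. It removes the pads from $B(M)$ and decodes $M_a$. Terminals $2$ and $N-1$ obtain $M$ and one pad, and solve for the other pad. All remaining demands are met directly.

Since $\Gamma\le N$, the allocation $P_i=1/N$ is admissible for $1/\Gamma$. It gives $c_{\mathbf P}(p)=\lambda\Theta+O(1)$ in every cell. Statement 1 follows from Lemma 1.

### C. Statement 1 Implies Statement 2

By fixing some message bits, we may assume that the $M_a$ have equal rates. Every admissible allocation has $P_i\le N$, so $c_{\mathbf P}(p)\le\lambda\Theta+O(1)$. Divide the numbers (12) by $\lambda$ and let $\rho\to\infty$ along a convergent subsequence. The limit, again called $f$, satisfies (F1)–(F4) with $c\equiv\Theta$ and with the stated sizes as rates. In particular,

$$f(D|T)\le\Theta|D|-R(T)\quad\text{if }T\text{ is wanted in }D.\tag{19}$$

Note that $F_D$ is wanted in $D$ and that $R(F_D)=\Theta|D|-\gamma(D)$.

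*Step 1: $Q_*$ carries no outside private message.* For $s\in\{2,N-1\}$ we have $\gamma(Q_s)=m+2b$. So (19) gives $f(Q_s|M,V,V',F_{Q_s})=0$, and hence $f(Q_*|M,V,V',F_{Q_s})=0$. By (F3),

$$f(Q_*|M,V,V',F_{Q_*})=0.\tag{20}$$

*Step 2: $Q_*$ depends fully on each pad.* The messages wanted in $Q_1\cup Q_2$ have total size $\Theta|Q_1\cup Q_2|$. Put $D=Q_1\cup Q_*$, a subset of $Q_1\cup Q_2$. By (F4) and (F1), $f(D|\emptyset)\ge\Theta|D|$.

The set $T_0=(M,V',F_D)$ has size $\Theta|D|-b$, so $f(D|T_0)\ge b$ by (F4). By (19), $f(Q_1|T_0)=0$. Then (F2) gives $f(Q_*|T_0)\ge b$.

Now apply (F3) to $\Omega\setminus\{V\}$ and $T_0\cup\{V\}$, whose intersection is $T_0$, and use (20). Together with the symmetric argument at terminals $N$ and $N-1$, this gives

$$f(Q_*|\Omega\setminus\{V\})\ge b,\qquad f(Q_*|\Omega\setminus\{V'\})\ge b.\tag{21}$$

*Step 3: $Q_*$ and the side information determine $M_a$.* Put $T_1=(M_{\mathcal K_a},V',F_{Q_{3a}})$, $T_2=(V,F_{Q_{3a+2}})$ and $T=T_1\cup T_2$. By (19) and (21),

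$$f(Q_{3a}|T_1)\le b\le f(Q_*|T_1),\qquad f(Q_{3a+2}|T_2)\le b\le f(Q_*|T_2).$$

So the increments from $Q_*$ to these two rectangles vanish, and by (F1) they also vanish given $T$. By (F2),

$$f(Q_{3a}\cup Q_{3a+2}|T)=f(Q_*|T).$$

The staircase $D'=Q_{3a}\cup Q_{3a+1}\cup Q_{3a+2}$ contains just one further cell, $e=\langle3a+1,3a+1\rangle$. Both $M_a$ and $F_e$ are wanted in $D'$, and $F_e$ has size $\Theta$. Therefore

$$1+\Theta=f(D'|T)-f(D'|T,M_a,F_e)\le\Theta+f(Q_*|T)-f(Q_*|T,M_a,F_e).$$

By (F3), conditioning on one more message lowers $f(Q_*|\cdot)$ at least as much when other messages are already given. The decrease caused by $F_e$ is thus at most $f(Q_*|\Omega\setminus\{F_e\})$, which is zero by (20). So $M_a$ causes a decrease of at least 1 given $T$.

Let $G$ consist of $V$, $V'$ and all private messages. Since $T\subseteq(G,M_{\mathcal K_a})$, (F3) and (F4) give

$$f(Q_*|G,M_{\mathcal K_a})-f(Q_*|G,M_{\mathcal K_a},M_a)=1.\tag{22}$$

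Also, (19) gives

$$f(Q_*|G)\le f(Q_*|F_{Q_*})\le\gamma(Q_*)=b.\tag{23}$$

*Step 4: extracting an index code.* For independent uniform $r$-bit messages and any jointly distributed $Y$,

$$r\beta\le I(M;Y)+\sum_{a=1}^mH(M_a|Y,M_{\mathcal K_a}).\tag{24}$$

Suppose first that $Y$ is finite, and take many independent copies of $M$. By the covering lemma [20], the sender can describe a jointly typical $Y$-sequence at any rate above $I(M;Y)$. For each $a$ it appends a random bin index of the $M_a$-sequence, at a rate above $H(M_a|Y,M_{\mathcal K_a})$. Receiver $a$ decodes by joint typicality. This proves (24) for finite $Y$. Since $M$ is finite, the general case follows by quantizing $Y$ ever more finely.

Apply (24) with $Y=(Y_{Q_*},G)$, where $G$ is independent of $M$. Divide by $n\lambda$ and take the two limits that define $f$. The left side tends to $\beta$. By (23), the limit of the mutual information term is at most $b$. By (22), each conditional entropy term tends to zero. Hence $\beta\le b$. ∎
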